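\documentclass[11pt,a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs,tabularx,array}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\CVaR}{\mathrm{CVaR}_{1/\Lambda}}
\newcommand{\nf}{n_{\mathrm{fit}}}
\newcommand{\neff}{n_{\mathrm{eff}}}
\newcommand{\Neff}{N_{\mathrm{eff}}}
\newcommand{\cH}{\mathcal{H}}

\begin{document}

\begin{center}
{\LARGE\bfseries The Canonical Form by Cauchy--Schwarz:\\[3pt]
Gaussian Shifts, Bounded Weights, and the\\[3pt]
Five Stages of the Axiomatic Trader\par}
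\vspace{1em}
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}\noindent
Li's canonical-form theorem says that five axioms about a market with a latent state make five stages of an investment procedure necessary, and that the stages together attain a bound on deployed risk. Its proof draws on Sudakov's minoration, Gaussian concentration, Assouad's lemma, the inequalities of Pinsker, Cram\'er--Rao and McDiarmid, and a uniform entropy bound. We prove the theorem without them. The margins for capacity, search and sizing come from Cauchy--Schwarz and one Gaussian integral. The margin for evaluation comes from Cauchy--Schwarz on the weights that the recurrence axiom allows. The converse and its finite-sample form need only Hoeffding's lemma. Two further classical facts are quoted, solely to make the original's asymptotic estimate of the selection error precise.
\end{abstract}

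\section{Introduction}
\subsection{The question}
A trading procedure declares a representation (S1), fits a predictor (S2), evaluates it (S3), searches among candidates (S4) and sizes a position (S5). Li \cite[Thm.~10.2]{li} attaches a discipline to each stage and shows that dropping it has a quantifiable cost. The costs are simple formulas, yet nearly every one is derived from a different body of theory. \emph{How much of that theory does the theorem need?}

\subsection{Two computations}
Most of the work can be done by two one-line facts. Let $\varphi$ be the standard Gaussian density in any dimension. Completing the square gives
\begin{equation}\label{eq:gauss}
\int \varphi(x)^{\alpha}\varphi(x+y)^{1-\alpha}\,dx=e^{\alpha(\alpha-1)\|y\|^2/2}.
\end{equation}
Let $W_k$ be the set of probability vectors on $k$ points with every entry at most $\Lambda/k$. Then
\begin{equation}\label{eq:weights}
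\sum_j w_j^2\le\max_j w_j\le \Lambda/k\qquad(w\in W_k).
\end{equation}
The table shows what they replace.

\begin{center}\small
\begin{tabularx}{\linewidth}{l>{\raggedright\arraybackslash}X>{\raggedright\arraybackslash}X}
\toprule
\textbf{Claim}&\textbf{Tools in \cite{li}}&\textbf{Tools here}\\
\midrule
S1&an adversarial state&the same construction\\
S2&Assouad, relative entropy, Pinsker&\eqref{eq:gauss} at $\alpha=1/2$\\
S3&Hoeffding without replacement, CVaR duality, convex order, ergodic theorem, Wasserstein continuity&\eqref{eq:weights} and Chebyshev\\
S4&Sudakov, Borell--TIS&\eqref{eq:gauss} at $\alpha=2$ and pigeonhole\\
S5&Cram\'er--Rao&the identity already used for S2\\
Converse&Rockafellar--Uryasev, McDiarmid, VC classes, Dudley&Hoeffding's lemma for indicators\\
\bottomrule
\end{tabularx}
\end{center}

\subsection{Contributions}
\begin{enumerate}
\item \textbf{Search without Gaussian process theory} (Prop.~\ref{prop:search}). We bound the winning probability directly and never estimate an expected maximum. If the genuine candidate wins often, a short shift of the noise can put any one of many rivals in the lead. The shifted events are disjoint, so they cannot all be likely.
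\item \textbf{One identity for capacity and sizing} (Prop.~\ref{prop:capacity}). It gives both the minimax bound and the variance floor for unbiased estimates.
\item \textbf{One second moment for evaluation} (Props.~\ref{prop:eval} and \ref{prop:two}). It shows that shuffled units lose the guarantee and contiguous blocks keep it, against the same future.
\item \textbf{A converse with no bias estimate} (Prop.~\ref{prop:deployed}). The empirical tail is compared directly with the population tail.
\end{enumerate}

\subsection{The shape of the paper}
Section~\ref{sec:objects} recalls the setting. Sections~\ref{sec:s1}--\ref{sec:s5} state the results stage by stage, and \S\ref{sec:canon} assembles the theorem. Remark~\ref{rem:reading} there records how its informal phrases are read, including one that is false if taken literally. All proofs are in Appendix~\ref{app:proofs}, and none relies on a result of \cite{li}.

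\section{Related work}
\textbf{The theorem.} The axioms, the theorem and its models are Li's \cite{li}, and we know of no other proof. We keep Li's construction for S1, apart from the date of the adversarial visit. We also keep the completion of the square for fractional Kelly betting. Both were already elementary.

\textbf{Gaussian shifts.} Packing disjoint Gaussian translates is the idea of Talagrand's proof of the dual Sudakov inequality. With the duality argument of Tomczak-Jaegermann \cite{tj}, which compares entropies at two scales, it yields Sudakov's minoration \cite[\S3.3]{lt}. It also underlies the small-ball estimates of Kuelbs and Li \cite{kl}, recently made sharp by Mourtada \cite{mourtada}. Localising at a scale that maximises the entropy is a known device; see \cite[Lemma~6.1]{bmm}. For an information-theoretic route to the minoration see \cite{pz}. Our argument applies the shift and the localisation to the winning event itself, so that it needs neither duality nor concentration.

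\textbf{Two-point bounds.} Averaging over a cube is Assouad's idea \cite{assouad}. Bounding quadratic risk through the Hellinger affinity is classical \cite{ih}; see \cite{tk} for refinements. The unbiased form of our two-point inequality is Nishiyama's bound \cite{nishiyama}, which we obtain by an orthogonal projection.

\textbf{Tail means.} Controlling a reweighted mean by a second moment is standard in robust optimisation \cite{nd}. Controlling empirical CVaR through the empirical distribution function is the method of \cite{tl,pb}. The linearisation used for Gaussian scores is the usual one for expected shortfall \cite{chen}.

\section{The objects and the axioms}\label{sec:objects}
At date $t$ there are a feature $X_t$, a label $Y_t$ and a latent state $Z_t$, whose whole path is $Z$. The history is $1,\dots,n$ and deployment is $n+1,\dots,n+m$. A rule $h$ incurs the loss $L_t(h)=L(h(X_t),Y_t)$. The PnL loss is $L(a,y)=-ay$.

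Cut the history into $B=\lfloor n/b\rfloor$ contiguous blocks of length $b$. Write $\bar\pi_n$, $\bar\pi_{n,j}$ and $\bar\pi^+$ for the empirical laws of the state over the history, block $j$ and deployment. If dates are purged, a block means its retained dates. As in the theorems of \cite{li}, the invariance defect is zero.

\begin{description}
\item[A1 (adaptedness).] Features precede decisions and labels follow them. An estimator uses only the observed history and independent randomness.
\item[A2 (invariance).] Given $Z$, the pair $(X_t,Y_t)$ has law $Q(\cdot\mid Z_t)$ for a fixed kernel $Q$.
\item[A3 (recurrence).] On the realised path, $\bar\pi^+=\sum_jw_j\bar\pi_{n,j}$ for some $w\in W_B$.
\item[A4 (persistence).] Bounded functions of the $i$th state coordinate have integrated autocorrelation time at most $2\ell_i-1$. Dates with a deterministic state contribute no autocorrelation.
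\item[A5 (weak signal).] In each state $z$, $\Var(Y\mid z)\ge\underline\sigma^2>0$, and the mean of $Y$ given $z$ and the observed past has mean square at most $\rho^2\Var(Y\mid z)$. Here $\rho\ll1$; we use only $\rho\le1/2$.
\end{description}

Let $r_h(z)$ be the expected loss under $Q(\cdot\mid z)$. The historical and deployed risks are $\bar R_n(h)=\int r_h\,d\bar\pi_n$ and $R^+(h)=\int r_h\,d\bar\pi^+$. The \emph{score} $\hat r_j(h)$ is the average loss on block $j$. By A2 and A3,
\begin{equation}\label{eq:future}
R^+(h)=\E\Big[\sum_jw_j\hat r_j(h)\Bigm|Z\Big],\qquad w\in W_B\text{ a function of }Z.
\end{equation}

The \emph{tail mean} $\CVaR$ of a law is the mean of its top fraction $1/\Lambda$. Assigning weight to the largest scores first shows that their empirical tail mean is
\[
T(h):=\max_{w\in W_B}\sum_jw_j\hat r_j(h).
\]
If a law has survival function $S$, its top fraction has survival function $\min(1,\Lambda S)$. So for two integrable laws
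\begin{equation}\label{eq:layer}
\CVaR(S_1)-\CVaR(S_2)=\int_{\mathbb R}\big[\min(1,\Lambda S_1(y))-\min(1,\Lambda S_2(y))\big]\,dy.
\end{equation}

\section{Why recurrence must be declared}\label{sec:s1}
Take the PnL loss and any law $P^0$ satisfying A1, A2, A4 and A5. Let $\cH$ be a finite class whose members share one finite value of $\E|h(X)|$ under the feature law $P^0_X$. For an estimator $\hat h$ with values in $\cH$, put $p^\star=\max_hP^0(\hat h=h)$. Let $\epsilon_n(1)$ be the supremum of the total-variation change in the law of $\hat h$ when one historical period is redrawn from a kernel obeying A5.

\begin{proposition}[One period suffices]\label{prop:ambush}
There is a law that agrees with $P^0$ before date $n$, satisfies the same four axioms, and satisfies A3 at $b=1$ for every $\Lambda\ge n$, under which
\[
\P\Big(R^+(\hat h)=\max_{h\in\cH}R^+(h)\Big)\ge p^\star-\epsilon_n(1).
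\]
\end{proposition}

\section{Selection: shuffled units and contiguous blocks}
A \emph{shuffled statistic} $U(h)$ is built from $k$ units. Each unit is a uniform sample of at least $q$ historical dates, $q\le n$, with or without replacement. The units are independent of the data and the path, but may depend on each other. Their average losses are combined with any weights in $W_k$, which may depend on the data.

This covers random $k$-fold evaluation, delete-one samples and the i.i.d.\ bootstrap, aggregated by the tail mean or by the mean of the worst $\lceil k/\Lambda\rceil$ units. The backtest mean is the case of one unit containing every date.

\begin{proposition}[What each statistic measures]\label{prop:eval}
Suppose $|r_h|\le M$ and that, given $Z$, the losses $L_t(h)$ are uncorrelated with variances at most $M^2$.
\begin{enumerate}
\item[(i)] Every shuffled statistic satisfies $\E[(U(h)-\bar R_n(h))^2\mid Z]\le3\Lambda M^2/q$.
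\item[(ii)] Under A3, $R^+(h)\le T(h)+e(h)$, where $\E[e(h)^2\mid Z]\le\Lambda M^2/(Bb)$.
\end{enumerate}
\end{proposition}

The \emph{two-state law} separates the two statistics. Fix $\ell\ge1$ and positive constants with
\[
p<\frac{u}{u+v}<\Lambda p\le1,\qquad \max(u,v)\le\rho\sigma.
\]
The state is stationary and is \emph{rare} with probability $p$. At each step it is redrawn from its stationary law with probability $1/\ell$. The feature is constant. The label is $u+\sigma\eta_t$ in the common state and $-v+\sigma\eta_t$ in the rare one, with independent fair signs $\eta_t$. The candidates are $h_0\equiv0$ and $h_1\equiv1$, under the PnL loss.

\begin{proposition}[The two-state margin]\label{prop:two}
This law satisfies A1, A2, A4 and A5. Fix $b$ with $\Lambda p\,(1+(b-1)/\ell)\le1$, and let $n,q\to\infty$. Each history has a continuation satisfying A3 at scale $b$ such that, with probability tending to one:
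\begin{enumerate}
\item[(i)] a shuffled statistic selects $h_1$, with $R^+(h_1)>0$, and $R^+(h_1)-U(h_1)\to(u+v)(\Lambda-1)p$ in probability;
\item[(ii)] the block statistic selects $h_0$, and $R^+(h_0)=T(h_0)=0$.
\end{enumerate}
\end{proposition}
The condition on $b$ is automatic at $b=1$. At $b=\ell$ it holds whenever $\Lambda p\le1/2$, as in Li's example $p=0.1$, $\Lambda=4$.

\section{The information budget}
\subsection{Capacity}
Observe $\nf$ independent copies of $Y=\theta^\top X+\sigma\eta$. Here $\E XX^\top=I_d$, the noise $\eta$ is standard normal and independent of $X$, and $\|\theta\|\le\rho\sigma$. With a single latent state, each such law satisfies A1--A5. The excess squared-loss risk of $\hat\theta$ is $\E_\theta\|\hat\theta-\theta\|^2$, and the worst-case excess risk of $h\equiv0$ is $\rho^2\sigma^2$. Put $\varkappa=d/(\rho^2\nf)$.

\begin{proposition}[The cost of fitting]\label{prop:capacity}\leavevmode
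\begin{enumerate}
\item[(i)] Every estimator has $\sup_\theta\E_\theta\|\hat\theta-\theta\|^2\ge\frac34\min(\varkappa/4,1)\,\rho^2\sigma^2$.
\item[(ii)] Every unbiased estimator has $\sup_\theta\E_\theta\|\hat\theta-\theta\|^2\ge\sigma^2d/\nf$.
\item[(iii)] For Gaussian features and $\varkappa\le1$, least squares has excess risk at most $2\varkappa\rho^2\sigma^2$.
\end{enumerate}
\end{proposition}

\subsection{Search}
In the \emph{Gaussian ranking model}, candidate $j\le N$ has the statistic $\rho\mathbf 1_{j=1}+\epsilon_j$. The errors are centred and jointly Gaussian, with variance $1/\neff$ and arbitrary correlations $r_{jk}$. Candidate $1$ is the genuine one, and it \emph{wins} if no statistic exceeds its own. Let $N(\delta)$ be the largest number of candidates whose pairwise distances $\sqrt{2(1-r_{jk})}$ are at least $\delta$. The \emph{search entropy} is
\[
\log\Neff=\sup_{0<\delta\le\sqrt2}\tfrac12\delta^2\log N(\delta).
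\]

\begin{proposition}[The cost of looking]\label{prop:search}
Always $\P(\mathrm{win})\ge1-Ne^{-\rho^2\neff/8}$. If $\log\Neff\ge64\rho^2\neff$, then
\[
\P(\mathrm{win})\le2\Neff^{-1/512}.
\]
\end{proposition}

\section{The deployed-risk bound}
Fix $N$ candidates in advance and let $\hat h$ minimise $T$. Suppose the block scores of each $h$ share an integrable law, with tail mean $C(h)$. The selection error of \cite[Thm.~8.1]{li} is $\Delta_N=\max(\Delta',D)$, where
\[
\Delta'=\max_h|T(h)-C(h)|,\qquad D=\max_h\big(\E[T(h)\mid Z]-T(h)\big)^+.
\]

\begin{proposition}[Deployed risk]\label{prop:deployed}\leavevmode
\begin{enumerate}
\item[(i)] Under A2 and A3, $R^+(\hat h)\le\min_hC(h)+2\Delta_N$.
\item[(ii)] Suppose the block records are independent, so that each candidate's scores are independent both unconditionally and given $Z$. If the scores lie in $[-M,M]$, then with probability at least $1-\zeta$,
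\[
\Delta_N\le\Lambda M\sqrt{2\log(4N/\zeta)/B}.
\]
\item[(iii)] Suppose instead that each candidate's scores form a stationary Gaussian sequence whose autocovariances are non-negative and sum, over all integer lags, to at most $V$. Let $\Lambda>1$ and $c(\Lambda)^2=\Lambda^2\Var\max(\eta,\Phi^{-1}(1-1/\Lambda))$, with $\eta$ standard normal. As $B\to\infty$ at fixed $N$,
\[
\tfrac12\E\Delta_N\le\E\Delta'\le(1+o(1))\,c(\Lambda)\sqrt{2V\log(2N)/B}.
\]
\end{enumerate}
\end{proposition}
Part (ii) implies Li's finite-sample bound, with its unspecified constant $C_0$ equal to $\sqrt{2\log2}$. In (iii), $V/B$ bounds the variance of the backtest mean, which Li writes as $\sigma^2/\neff$. So (iii) is a precise form of Li's order estimate $c(\Lambda)\sigma\sqrt{2\log N/\neff}$.

\section{Sizing}\label{sec:s5}
Let the edge be $\mu\sim N(0,s^2\sigma^2)$ with $0<s\le\rho$. Its estimate is $\hat\mu=\mu+\tau\sigma\xi$, with $\tau>0$ and $\xi$ an independent standard normal. The position $a=f\hat\mu/(\gamma\sigma^2)$ is judged by
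\[
g(f)=\E\big[a\mu-\tfrac\gamma2\sigma^2a^2\big].
\]
At $\gamma=1$ this is the quadratic approximation to log growth used in \cite[Props.~9.1 and 10.5]{li}.

\begin{proposition}[Full Kelly]\label{prop:kelly}
The maximiser of $g$ is $f^\star=s^2/(s^2+\tau^2)$, and
\[
g(f^\star)-g(1)=\frac{\tau^4}{2\gamma(s^2+\tau^2)}>0.
\]
If the error variance $\tau^2\sigma^2$, which does not depend on the edge, is that of an unbiased estimator in the model of Proposition~\ref{prop:capacity}, then $f^\star\le1/(1+\varkappa)$, and $g(1)<0$ whenever $d>\rho^2\nf$.
\end{proposition}
Li's deductions for dispersion, decay and cost prescribe the estimate to which this fraction is applied. They are not part of the margin \cite[Rem.~10.6]{li}.

\section{The canonical form}\label{sec:canon}
\begin{theorem}[Canonical form; Li]\label{thm:canonical}
Omitting a stage has the following cost, on a law satisfying A1--A5 for items 1, 2, 3 and 5, and in the Gaussian ranking model for item 4.
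\begin{enumerate}
\item \emph{(S1)} With no recurrence bound asserted, a change to one historical period makes any estimator deploy the worst rule in its class with probability at least $p^\star-\epsilon_n(1)$. This is $p^\star-O(1/n)$ when $\epsilon_n(1)=O(1/n)$.
\item \emph{(S2)} If $d>4\rho^2\nf$, every estimator has worst-case excess risk at least half that of $h\equiv0$. If $d=\varkappa\rho^2\nf$ with $\varkappa\le1$, empirical risk minimisation attains $O(\varkappa\rho^2\sigma^2)$, and this order is minimax.
\item \emph{(S3)} At every asserted $\Lambda$, shuffled statistics with $q\to\infty$ are consistent for $\bar R_n$, and selection by them is asymptotically equivalent to selection by the mean. On the two-state law, deployed risk exceeds either statistic by $(u+v)(\Lambda-1)p$ in the limit. Contiguous blocks at $b\asymp\ell$ keep the guarantee $R^+(\hat h)\le T(\hat h)$.
\item \emph{(S4)} If $\log\Neff\gg\rho^2\neff/2$, the genuine candidate's winning probability tends to zero, for any correlations.
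\item \emph{(S5)} Full Kelly loses $\frac12\tau^4/(s^2+\tau^2)$ of growth against the optimum, and has negative growth if $d>\rho^2\nf$. At risk aversion $\gamma$ both quantities are divided by $\gamma$.
\end{enumerate}
Conversely, S1--S4 attain $R^+(\hat h)\le\min_hC(h)+2\Delta_N$, with $\Delta_N$ bounded as in Proposition~\ref{prop:deployed}, and the fraction $f^\star$ of S5 maximises $g$.
\end{theorem}

\begin{remark}[How the statement is read]\label{rem:reading}
Li's theorem refers to earlier results for its precise hypotheses, and we follow those results and their proofs.

\emph{Unit size.} Li's item 3 names leave-one-out without qualification. It is false if the units are single dates and their tail is taken. With independent fair $\pm1$ losses and $\Lambda=2$, that statistic tends to $1$ while $\bar R_n=0$. The supporting result \cite[Prop.~10.4]{li} excludes this case by assuming $k\log k/n\to0$. For $k$ folds, our condition $q\to\infty$ is the weaker $k/n\to0$.

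\emph{Equivalence.} This means that the laws of the deployed positions approach each other in total variation, under a common sizing rule. As in Li's proof, the class is finite and the minimiser of $\bar R_n$ leads by a gap bounded away from zero.

\emph{Large searches.} The relation $\gg$ includes $\Neff\to\infty$. Between two independent candidates the genuine one wins at least half the time, however small the budget.

\emph{Growth.} Item 5 concerns the quadratic objective, as specified in \cite[Rem.~10.6]{li}.
\end{remark}

\section{Limitations}
The proof inherits the models of the theorem: linear regression for S2, Gaussian ranking for S4 and a quadratic objective for S5. The constants $64$ and $512$ were chosen for easy arithmetic. Proposition~\ref{prop:deployed} (iii) is asymptotic and, like its counterpart in \cite{li}, uses a central limit theorem; nothing else here depends on it. We do not address Li's other results or the experiments.

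\section{Conclusion}
Three of the five margins express one fact, that a short shift of Gaussian noise is hard to detect. A fourth follows because admissible weights have small Euclidean norm, and the fifth is a direct construction. The converse holds because the future's weights are among those over which the tail mean maximises.

\begin{thebibliography}{99}\small
\bibitem{li} J. Li. The axiomatic trader: latent regularity, information budgets, and the canonical form of a quantitative investment system. arXiv:2608.23416, 2026.
\bibitem{tj} N. Tomczak-Jaegermann. Dualit\'e des nombres d'entropie pour des op\'erateurs \`a valeurs dans un espace de Hilbert. \emph{C. R. Acad. Sci. Paris} 305, 1987.
\bibitem{lt} M. Ledoux and M. Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{kl} J. Kuelbs and W. V. Li. Metric entropy and the small ball problem for Gaussian measures. \emph{J. Funct. Anal.} 116, 1993.
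\bibitem{mourtada} J. Mourtada. Quantitative characterization of Gaussian small ball probabilities. arXiv:2611.17071, 2026.
\bibitem{bmm} W. Bednorz, R. Martynek and R. Meller. Operator-norm Sudakov minoration for Gaussian chaos of order two. arXiv:2609.23558, 2026.
\bibitem{pz} R. Pathak and N. Zhivotovskiy. Gaussian width of convex sets via integral decompositions, projections, and the distribution of intrinsic volumes. arXiv:2603.02714, 2026.
\bibitem{assouad} P. Assouad. Deux remarques sur l'estimation. \emph{C. R. Acad. Sci. Paris} 296, 1983.
\bibitem{ih} I. A. Ibragimov and R. Z. Has'minskii. \emph{Statistical Estimation: Asymptotic Theory}. Springer, 1981.
\bibitem{tk} K. Takatsu and A. K. Kuchibhotla. Generalized van Trees inequality: local minimax bounds for non-smooth functionals and irregular statistical models. arXiv:2405.06437, 2024.
\bibitem{nishiyama} T. Nishiyama. A tight lower bound for the Hellinger distance with given means and variances. arXiv:2010.13548, 2020.
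\bibitem{nd} H. Namkoong and J. C. Duchi. Variance-based regularization with convex objectives. \emph{NeurIPS}, 2017.
\bibitem{tl} P. Thomas and E. Learned-Miller. Concentration inequalities for conditional value at risk. \emph{ICML}, PMLR 97:6225--6233, 2019.
\bibitem{pb} Prashanth L. A. and S. P. Bhat. A Wasserstein distance approach for concentration of empirical risk estimates. arXiv:1902.10709, 2019.
\bibitem{chen} S. X. Chen. Nonparametric estimation of expected shortfall. \emph{J. Financial Econometrics} 6, 2008.
\bibitem{hoeffding} W. Hoeffding. Probability inequalities for sums of bounded random variables. \emph{J. Amer. Statist. Assoc.} 58, 1963.
\bibitem{gebelein} H. Gebelein. Das statistische Problem der Korrelation als Variations- und Eigenwertproblem und sein Zusammenhang mit der Ausgleichsrechnung. \emph{Z. Angew. Math. Mech.} 21, 1941.
\bibitem{bm} P. Breuer and P. Major. Central limit theorems for non-linear functionals of Gaussian fields. \emph{J. Multivariate Anal.} 13, 1983.
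\end{thebibliography}

\appendix
\section{Proofs}\label{app:proofs}

\begin{proof}[Proof of Proposition~\ref{prop:ambush}]
Let $h^\star$ attain $p^\star$ and take $\sigma\ge\underline\sigma$. Keep $P^0$ before date $n$. On dates $n,\dots,n+m$ use one new state, in which observations are drawn afresh with
\[
X\sim P_X^0,\qquad Y=-\rho\sigma\operatorname{sgn}h^\star(X)+\sigma\eta,\qquad \eta\sim N(0,1)\text{ independent of }X.
\]
The new kernel is fixed and earlier dates are untouched, so A1 and A2 hold. Constant states add no autocorrelation, so A4 is inherited. In the new state the conditional mean is at most $\rho\sigma$ in size and the variance is at least $\sigma^2$, which gives A5. The future sits in a state of historical mass $1/n$, which gives A3.

Only one historical period has changed, so $\P(\hat h=h^\star)\ge p^\star-\epsilon_n(1)$. For every $h\in\cH$,
\[
R^+(h)=\rho\sigma\,\E[h(X)\operatorname{sgn}h^\star(X)]\le\rho\sigma\,\E|h(X)|=\rho\sigma\,\E|h^\star(X)|=R^+(h^\star).\qedhere
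\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:eval}]
(i) Suppress $h$, and let $x_j$ be the average loss on unit $j$. Distinct draws, with or without replacement, have non-positive covariance. So given the data and the path, $x_j$ has mean $\bar L=n^{-1}\sum_tL_t$ and variance at most $(qn)^{-1}\sum_tL_t^2$. Given $Z$, the variable $\bar L$ has mean $\bar R_n$ and variance at most $M^2/n$, and $\E[L_t^2\mid Z]\le2M^2$. Hence $\E[(x_j-\bar R_n)^2\mid Z]\le3M^2/q$. Now take expectations in
\[
(U-\bar R_n)^2=\Big(\sum_jw_j(x_j-\bar R_n)\Big)^2\le\frac\Lambda k\sum_j(x_j-\bar R_n)^2,
\]
which is Cauchy--Schwarz with \eqref{eq:weights}.

(ii) With the weights of \eqref{eq:future}, put $e=R^+-\sum_jw_j\hat r_j\ge R^+-T$. Given $Z$, it is centred with variance at most $(M^2/b)\sum_jw_j^2$. Apply \eqref{eq:weights}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:two}]
A1 and A2 hold by construction, and A5 is the condition $\max(u,v)\le\rho\sigma$. A redraw erases the past. So the lag-$j$ autocorrelation of a non-constant function of the state is $(1-1/\ell)^{|j|}$, and these sum to $2\ell-1$, giving A4. For the same reason, covariances of block events decay geometrically. By Chebyshev's inequality, frequencies over dates or blocks converge in probability to their means.

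Let the future replay, once each, the $\lceil B/\Lambda\rceil$ blocks with the most rare dates. This continuation has positive probability under the chain. It satisfies A3, since $1/\lceil B/\Lambda\rceil\le\Lambda/B$.

A block contains a rare date only if it starts in the rare state or a redraw lands there. This has probability at most $p+(b-1)p/\ell\le1/\Lambda$. The replay therefore omits only $o_P(B)$ such blocks. It holds $pBb+o_P(B)$ rare dates out of $Bb/\Lambda+O(1)$, so its rare share tends to $\Lambda p$, the most that A3 allows. With Proposition~\ref{prop:eval} (i), we get in probability
\[
R^+(h_1)\to(u+v)\Lambda p-u>0,\qquad U(h_1)\to(u+v)p-u<0.
\]
Proposition~\ref{prop:eval} (ii) gives $T(h_1)\ge R^+(h_1)-o_P(1)$. Every loss of $h_0$ is zero, so both claims follow.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:capacity}]
Take $\theta\in\{-\beta,\beta\}^d$ with $0<d\beta^2\le\rho^2\sigma^2$, and put $x=\nf\beta^2/\sigma^2$. Fix all coordinates but the $i$th. Let $p_\pm$ be the densities of the sample, including any auxiliary randomness, when $\theta_i=\pm\beta$. By \eqref{eq:gauss} at $\alpha=1/2$, applied given the features, and Jensen's inequality,
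\[
A:=\int\sqrt{p_+p_-}=\E\exp\Big(-\frac{\beta^2}{2\sigma^2}\sum_tX_{ti}^2\Big)\ge e^{-x/2}.
\]
Write $e_\pm=\hat\theta_i\mp\beta$ for the errors and $V_\pm=\int e_\pm^2p_\pm$ for the risks, which we may assume finite. Since $e_--e_+=2\beta$,
\begin{equation}\label{eq:twopoint}
2\beta A=\langle e_-\sqrt{p_-},\sqrt{p_+}\rangle-\langle e_+\sqrt{p_+},\sqrt{p_-}\rangle.
\end{equation}

(i) By Cauchy--Schwarz the right side is at most $\sqrt{V_-}+\sqrt{V_+}$. So $(V_++V_-)/2\ge\beta^2A^2\ge\beta^2e^{-x}$. Average over the other coordinates and sum over $i$: the mean risk over the cube is at least $d\beta^2e^{-x}$. Choose $d\beta^2=\min(\varkappa/4,1)\rho^2\sigma^2$. Then $x\le1/4$ and $e^{-x}\ge3/4$.

(ii) Unbiasedness says that $e_\pm\sqrt{p_\pm}$ is orthogonal to $\sqrt{p_\pm}$. In \eqref{eq:twopoint} we may therefore replace each second factor $\sqrt{p_\mp}$ by $\sqrt{p_\mp}-A\sqrt{p_\pm}$, whose squared norm is $1-A^2$. The same steps give mean risk at least $d\beta^2/(e^x-1)$. This tends to $\sigma^2d/\nf$ as $\beta\to0$.

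(iii) With design matrix $\mathbf X$, least squares has risk $\sigma^2\E\operatorname{tr}(\mathbf X^\top\mathbf X)^{-1}$. The reciprocal of a diagonal entry of this inverse is the squared distance from one column to the span of the others. That distance squared is $\chi^2_{\nf-d+1}$, so the risk is $\sigma^2d/(\nf-d-1)$. Since $1\le d\le\rho^2\nf\le\nf/4$, the denominator is at least $\nf/2$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
Write $\sqrt{\neff}\,\epsilon_j=\langle G,v_j\rangle$, with $G$ standard Gaussian and $v_j$ unit vectors. The distance between candidates is then $\|v_j-v_k\|$. With $a=\rho\sqrt{\neff}$, winning means $\langle G,v_k-v_1\rangle\le a$ for all $k$. Each difference $\langle G,v_k-v_j\rangle$ has variance at most $4$, so it reaches a level $t>0$ with probability at most $e^{-t^2/8}$. A union bound gives the first claim.

For the second, put $K=\log\Neff$ and $t=\sqrt K/4$, so that $a\le t/2$.

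\emph{Many rivals lie in a small ball.} The list is finite, so some $\delta$ attains the supremum defining $K$. Take a $\delta$-separated set of $e^{2K/\delta^2}$ candidates. If $2\delta\le\sqrt2$, a maximal $2\delta$-separated subset has at most $N(2\delta)\le e^{K/(2\delta^2)}$ members, and the balls of radius $2\delta$ around them cover the set. If $2\delta>\sqrt2$, one such ball around the origin covers it. In both cases some ball, with centre $v_0$, contains a $\delta$-separated set $J$ with
\[
|J|\ge e^{3K/(2\delta^2)},\qquad \|v_j-v_0\|\le2\delta\quad(j\in J).
\]

\emph{After a win, each rival is probably near the lead.} Let
\[
E_j=\{x:\langle x,v_k-v_j\rangle<t\text{ for all }k\}.
\]
A win together with $\langle G,v_1-v_j\rangle<t/2$ implies $G\in E_j$. So for every $j$,
\begin{equation}\label{eq:near}
\P(\mathrm{win})\le\P(G\in E_j)+e^{-K/512}.
\end{equation}

\emph{Short shifts make these events disjoint.} For $j\in J$ put $y_j=(2t/\delta^2)(v_j-v_0)$, so that $\|y_j\|^2\le K/\delta^2$. If $x+y_j=x'+y_k$ with $x\in E_j$, $x'\in E_k$ and $j\ne k$, then
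\[
2t\le\langle y_k-y_j,v_k-v_j\rangle=\langle x,v_k-v_j\rangle+\langle x',v_j-v_k\rangle<2t,
\]
which is impossible. So the sets $E_j+y_j$ are disjoint, and one of them has Gaussian measure at most $1/|J|$. For that $j$, Cauchy--Schwarz and \eqref{eq:gauss} at $\alpha=2$ give
\[
\P(G\in E_j)^2\le\int_{E_j}\varphi(x+y_j)\,dx\int\frac{\varphi(x)^2}{\varphi(x+y_j)}\,dx\le\frac{e^{\|y_j\|^2}}{|J|}\le e^{-K/(2\delta^2)}\le e^{-K/4}.
\]
By \eqref{eq:near}, $\P(\mathrm{win})\le e^{-K/8}+e^{-K/512}\le2e^{-K/512}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:deployed}]
(i) By \eqref{eq:future}, $R^+(h)\le\E[T(h)\mid Z]\le T(h)+D$ for all candidates at once. Hence
\[
R^+(\hat h)\le\min_hT(h)+D\le\min_hC(h)+\Delta'+D.
\]

(ii) Fix $h$. Let $\hat S(y)=B^{-1}\sum_j\mathbf 1\{\hat r_j>y\}$ and $S=\E\hat S$. By \eqref{eq:layer}, $|T-C|\le2\Lambda MI$, where $I$ is the average of $|\hat S-S|$ over $[-M,M]$. Hoeffding's lemma \cite{hoeffding} says that $\E e^{\lambda(\xi-\E\xi)}\le e^{\lambda^2/8}$ for real $\lambda$ and $\xi\in[0,1]$. With Jensen's inequality in $y$, it gives for $\lambda>0$
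\[
\E e^{\lambda I}\le\sup_y\E e^{\lambda|\hat S(y)-S(y)|}\le2e^{\lambda^2/(8B)}.
\]
Markov's inequality at $\lambda=4Bt$ yields $\P(I>t)\le2e^{-2Bt^2}$.

Next put $S_Z=\E[\hat S\mid Z]$. The map $x\mapsto\min(1,\Lambda x)$ is concave, so \eqref{eq:layer} gives $\E[T\mid Z]-T\le\Lambda\int|\hat S-S_Z|$. The same tail bound applies to this integral, conditionally on $Z$. A union bound over both deviations and all candidates gives $\P(\Delta_N>2\Lambda Mt)\le4Ne^{-2Bt^2}$, which is the claim.

(iii) The first inequality follows from $\Delta_N\le\Delta'+\E[\Delta'\mid Z]$. For the second we quote two facts about a stationary Gaussian sequence $(x_j)$ with summable correlations $\varrho_j\ge0$ and a function $f$ with $\E f(x_0)^2<\infty$.
\begin{itemize}
\item $|\operatorname{Cov}(f(x_0),f(x_j))|\le\varrho_j\Var f(x_0)$ \cite{gebelein}.
\item $B^{-1/2}\sum_{j\le B}(f(x_j)-\E f(x_j))$ converges in law to a centred Gaussian with variance $\sum_{j\in\mathbb Z}\operatorname{Cov}(f(x_0),f(x_j))$ \cite{bm}.
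\end{itemize}
Fix a candidate with non-constant scores, the other case being trivial, and let $S(y_0)=1/\Lambda$. The map $\min(1,\Lambda x)$ is affine on each side of $1/\Lambda$, so \eqref{eq:layer} gives
\[
T-C=\frac\Lambda B\sum_j\big[(\hat r_j-y_0)^+-\E(\hat r_j-y_0)^+\big]-\mathcal R,\qquad
0\le\mathcal R\le\Lambda\int\big(|\hat S-S|-|S-1/\Lambda|\big)^+dy.
\]
By the first fact, $\Var\hat S=O(S(1-S)/B)$ uniformly in $y$. So $\sqrt B$ times the expected integrand is dominated by a multiple of the integrable function $\sqrt{S(1-S)}$. It tends to zero for $y\ne y_0$, because $(x-a)^+\le x^2/a$ for $a>0$. Thus $\E\mathcal R=o(B^{-1/2})$.

By the two facts, $\sqrt B$ times the linear term has variance at most $c(\Lambda)^2V$ and a centred Gaussian limit. Any joint subsequential limit $(\omega_h)$ of the $N$ terms therefore satisfies
\[
\exp\big(\lambda\,\E\max_h|\omega_h|\big)\le\sum_h\E e^{\lambda|\omega_h|}\le2Ne^{\lambda^2c(\Lambda)^2V/2}\qquad(\lambda>0).
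\]
Optimising gives $\E\max_h|\omega_h|\le c(\Lambda)\sqrt{2V\log(2N)}$. The bounded second moments give tightness and convergence of the expected maxima along such subsequences, which proves (iii).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:kelly}]
We have $\E\mu\hat\mu=s^2\sigma^2$ and $\E\hat\mu^2=(s^2+\tau^2)\sigma^2$. Hence
\[
\gamma g(f)=fs^2-\tfrac12f^2(s^2+\tau^2)=\gamma g(f^\star)-\tfrac12(s^2+\tau^2)(f-f^\star)^2.
\]
Putting $f=1$ gives the margin and $g(1)=(s^2-\tau^2)/(2\gamma)$. Proposition~\ref{prop:capacity} (ii) gives $\tau^2\ge d/\nf=\varkappa\rho^2\ge\varkappa s^2$, and the remaining claims follow.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:canonical}]
Items 1, 2 and 4 are Propositions~\ref{prop:ambush}, \ref{prop:capacity} and \ref{prop:search}, with Gaussian features as the law for item 2.

For item 3, Proposition~\ref{prop:eval} (i) makes both the shuffled statistic and the mean consistent for $\bar R_n$ over the finite class. With probability tending to one they both select its minimiser, and then their positions coincide. The margin and the block guarantee are Proposition~\ref{prop:two}.

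Item 5 is Proposition~\ref{prop:kelly}. Its model is realised by one state and independent copies of $X=\hat\mu$, $Y=\mu+\sigma\eta$, with $\eta$ an independent standard normal. A5 holds because $\E[Y\mid X]=\E[\mu\mid X]$ has mean square at most $s^2\sigma^2\le\rho^2\Var Y$, and the other axioms are immediate.

The converse is Propositions~\ref{prop:deployed} and \ref{prop:kelly}.
\end{proof}

\end{document}
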